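# Precision Limits of Credit-Assignment CMAC with an Error-Triggered Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** In their experiments on the credit-assignment cerebellar model articulation controller (CA-CMAC), Zhang, Lee, Cao, and Wang multiply the learning rate by 0.8 after every cycle that fails to lower the mean square error (MSE). This paper determines the best precision that this rule can reach in cyclic learning, with the MSE measured against the noise-free targets. Suppose that the $n$ samples carry independent Gaussian noise of variance $\sigma^2$, and that each shares memory cells with a bounded number of others. For large $n$, every target, and every credit assignment, the smallest MSE attained after any cycle has expectation at least $\sigma^2(2\ln n-3\ln\ln n-O(1))/n$. Non-overlapping samples attain this bound, so both terms are sharp. Matching bounds are also proved for every summable rate schedule that satisfies a doubling condition. For noiseless learning and every summable schedule, a high-dimensional training set is constructed on which the MSE of CA-CMAC rises in every cycle, although conventional CMAC converges under the same rule.

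**Key words:** cerebellar model articulation controller; credit assignment; adaptive learning rate; lower bound; stochastic approximation

## Introduction

A machine that learns without an operator has to adjust its own learning rate. A common method is to watch the error and cut the rate whenever the error stops falling. The cerebellar model articulation controller (CMAC) of Albus [1] is a natural place to study this method, because its behavior under prescribed rates is well understood. Wong and Sideris [2] related its cyclic learning to Gauss–Seidel iteration. Yao and Zhang [3] established convergence for constant rates in $(0,2)$ without noise, and for suitably decreasing rates with noise.

Su et al. [4] proposed giving a larger part of each correction to the cells that have been trained less often. Zhang et al. [5] analyzed this credit-assignment CMAC (CA-CMAC) through a credit correlation matrix. Their theorems concern a constant rate without noise, and rates with $\sum\beta_t=\infty$ and $\sum\beta_t^2<\infty$ with noise. They concluded that credit assignment needs no extra convergence condition. Both of their comparisons with conventional CMAC, however, use another rule, their Formula (33): the rate is multiplied by 0.8 whenever the mean square error (MSE) fails to decrease. This raises two questions. Do the convergence theorems extend to that rule? If not, how much can a better credit assignment help?

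Related rules have been studied in stochastic approximation. Kesten [6] moved down a prescribed list of rates whenever successive corrections changed sign. He proved convergence for lists with infinite sum and finite sum of squares, and Delyon and Juditsky [7] treated several dimensions. Plakhov and Cruz [8] studied a multiplicative version in one dimension. They pointed out that it may stop short of the solution, and they confined its limit to a neighborhood of the solution set. Pesme et al. [9] showed that noise makes a test based on successive gradients cut the rate too early. The idea that premature cuts can stall learning is thus known. These works concern other tests, and they do not determine the limiting error as a function of the problem size.

In this paper, we answer both questions. For noiseless samples with a positive definite credit correlation matrix, conventional CMAC converges for every list of rates decreasing to zero. CA-CMAC with fixed activation counts converges on all such training sets if and only if the list has infinite sum. For Gaussian noise and bounded overlap between samples, we prove a lower bound on the error that holds for all credit assignments. We then show that it is attained up to $O(\sigma^2/n)$. Three examples work out the consequences.

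## 1 Credit-Assignment CMAC with an Error-Triggered Learning Rate

There are $n$ training samples. Sample $k$ has target $Y_k$ and activates a set $S_k$ of $g$ memory cells. Its output is $\sum_{j\in S_k}w_j$. In the Albus addressing scheme, an integer input vector $X$ activates the cells $(l,\lfloor (X+l\mathbf 1)/g\rfloor)$, one in each layer $l=0,\dots,g-1$. Cells that no sample activates are discarded.

In each cycle $t=0,1,\dots$, the samples are presented in the order $1,\dots,n$. Presenting sample $k$ changes the weights by

$$w_j\leftarrow w_j+\beta_t\,\rho_{k,j}\Big(Y_k+\eta_{t,k}-\sum_{l\in S_k}w_l\Big).\tag{1}$$

The noises $\eta_{t,k}$ are independent $N(0,\sigma^2)$ variables. The *shares* $\rho_{k,j}$ are nonnegative, vanish for $j\notin S_k$, and sum to one over $j$. A *credit assignment* is any method of choosing the shares of a cycle from the information available when that cycle begins.

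Conventional CMAC uses $\rho_{k,j}=1/g$ on $S_k$, and CA-CMAC uses

$$\rho_{k,j}=\frac{1/f(j)}{\sum_{l\in S_k}1/f(l)},\qquad j\in S_k.\tag{2}$$

We consider two readings of the activation count $f(j)$. With *fixed counts*, it is the number of samples that activate cell $j$, so the credits are constant, as in the analysis of Ref. [5]. With *running counts*, it is one plus the number of earlier presentations that activated cell $j$.

Let $r_t\in\mathbb R^n$ have the entries $Y_k-\sum_{j\in S_k}w_j$ at the start of cycle $t$, and put $\mathrm{MSE}_t=\|r_t\|^2/n$. The error is thus measured against the noise-free targets. This is how we read the noisy experiment of Ref. [5], whose reported MSE falls below the noise variance.

Cycle $t$ *fails* if $\mathrm{MSE}_{t+1}\ge \mathrm{MSE}_t$. A *schedule* is a sequence $2>b_0\ge b_1\ge\cdots>0$ that tends to zero. Throughout the paper, the learning rate is

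$$\beta_t=b_{K_t},\qquad K_t=\text{the number of failures before cycle }t.\tag{3}$$

Formula (33) of Ref. [5] is the case $b_k=0.8^k\,b_0$.

## 2 The Limiting Precision of CA-CMAC

We first write one cycle in matrix form. Define the *interference matrix* $H=(h_{ik})$ of the cycle by $h_{ik}=\sum_{j\in S_i}\rho_{k,j}$, and let $H_L$ be its strictly lower triangular part. By Eq. (1), the vector $\epsilon$ of errors seen at the $n$ presentations satisfies $\epsilon=r_t+\eta_t-\beta_tH_L\epsilon$. Also $r_{t+1}=r_t-\beta_tH\epsilon$. Hence

$$r_{t+1}=r_t-M(r_t+\eta_t),\qquad M=\beta_tH(I+\beta_tH_L)^{-1}.\tag{4}$$

Let $A$ be the cell-by-sample incidence matrix. For fixed counts, Ref. [5] introduces the credit matrix $F=\mathrm{diag}(1/f(j))$, the credit correlation matrix $D=A^{\mathrm T}FA$, and the diagonal part $G$ of $D$. In this notation $H=DG^{-1}$. Conventional CMAC has $F=I$ and $G=gI$. In both cases, $D$ is positive definite exactly when the columns of $A$ are linearly independent.

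We say that the *overlap* is at most $\Delta$ if each sample shares cells with at most $\Delta$ samples, itself included. For distinct inputs in the Albus scheme, this holds with a value of $\Delta$ that depends only on $g$ and the input dimension. Unmarked matrix norms are spectral norms. The standard matrix inequalities used below can be found in Ref. [10].

**Lemma 1** Suppose that the overlap is at most $\Delta$ and that the rate is $\beta\in(0,2)$.

a) At least $n/(2\Delta)$ singular values of $M$ are at least $\beta/(6\Delta)$.

b) If $\beta\le1/(2\Delta)$, then $\|M\|\le2\Delta\beta$ and $\|M-\beta H\|\le2\Delta^2\beta^2$.

**Proof** The entries of $H$ lie in $[0,1]$, and each row and column has at most $\Delta$ nonzero entries. Thus $\|H\|,\|H_L\|\le\Delta$. The singular values of $H$ sum to at least $\operatorname{tr}H=n$, so at least $n/(2\Delta)$ of them are at least $1/2$. Part a) follows from $\beta H=M(I+\beta H_L)$ and $\|I+\beta H_L\|\le3\Delta$. For part b), use $\|(I+\beta H_L)^{-1}\|\le2$ and $M-\beta H=-\beta MH_L$. ∎

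### 2.1 Learning without noise

**Theorem 1** Suppose that $\sigma=0$ and that the columns of $A$ are linearly independent. Conventional CMAC has $\mathrm{MSE}_t\to0$ for every schedule. CA-CMAC with fixed counts has $\mathrm{MSE}_t\to0$ if $\sum_kb_k=\infty$.

**Proof** If only finitely many cycles fail, the rate is eventually a constant in $(0,2)$. Learning is then successive over-relaxation for a positive definite system, which converges (Theorem 2 of Ref. [5]).

Otherwise $\beta_t\to0$ and $\sum_t\beta_t\ge\sum_kb_k$. The matrix $G^{-1}H=G^{-1}DG^{-1}$ is positive definite. By Lemma 1 b), there is $c>0$ such that, for all large $t$,

$$r_{t+1}^{\mathrm T}G^{-1}r_{t+1}\le(1-c\beta_t)\,r_t^{\mathrm T}G^{-1}r_t .$$

This gives convergence when $\sum_k b_k=\infty$. When $G=gI$, it also shows that a late cycle can fail only if $r_t=0$, and the residual then remains zero. ∎

The condition on CA-CMAC cannot be weakened.

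**Theorem 2** Suppose that $\sigma=0$ and $\sum_kb_k<\infty$, and let $\Gamma>1$. There is a training set for an Albus CMAC, with sufficiently large $g$ and input dimension, for which the columns of $A$ are linearly independent and the following holds. Starting from zero weights, CA-CMAC with either fixed or running counts satisfies

$$0<\Gamma\cdot\mathrm{MSE}_0\le \mathrm{MSE}_1<\mathrm{MSE}_2<\mathrm{MSE}_3<\cdots .$$

A product of positive definite matrices, such as $DG^{-1}$, can have an indefinite symmetric part [11]. This known fact permits a temporary rise of the error. To sustain the rise from an arbitrary initial rate, we pass the error along a chain whose length is supplied by the next lemma.

**Lemma 2** Suppose that $\sum_kb_k<\infty$, and let $\pi_{t,i}$ be the coefficient of $z^i$ in $\prod_{k<t}(1-b_k+b_kz)$. There is $d\ge2$ such that $\pi_{t,d-1}\ge2\pi_{t,d}>0$ for all $t\ge d$.

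**Proof** Choose $k_0$ with $b_{k_0}\le1/2$. The product of the first $k_0$ factors is a positive multiple of a polynomial $\sum_{j=0}^{k_0}a_jz^{k_0-j}$ with $a_0=1$.

Let $t\ge d>k_0$, and let $\varepsilon_j$ be the $j$-th elementary symmetric polynomial of the numbers $b_k/(1-b_k)$, $k_0\le k<t$. There is $N_t>0$ such that

$$\pi_{t,i}=N_t\sum_{j=0}^{k_0}a_j\,\varepsilon_{i-k_0+j}\qquad(i\ge k_0).$$

We have $(j+1)\varepsilon_{j+1}\le\varepsilon_1\varepsilon_j$, $\varepsilon_1\le2\sum_kb_k$, and $\varepsilon_{d-k_0}>0$. Therefore $\pi_{t,i}=N_t\,\varepsilon_{i-k_0}(1+O(1/d))$ for $i=d-1$ and $i=d$, uniformly in $t\ge d$. For large $d$, both coefficients are positive and $\pi_{t,d}/\pi_{t,d-1}=O(1/d)$. ∎

**Proof of Theorem 2** Take $d$ from Lemma 2 and a large integer $R$. Put $g=R^{3d}$ and $m=gR$. The constants in $O(\cdot)$ below depend only on the schedule.

*The training set.* The samples form a rooted tree. Each sample other than the root inherits some of the *new* cells of its parent, and is completed to $g$ cells by new cells of its own.

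- There are $d$ *hubs*. Hub $0$ is the root and has $g$ new cells. For $1\le i<d$, hub $i$ is a child of hub $i-1$ and inherits $g/R$ cells.
- The new cells of hub $i$ are split into groups of size $R^{3i}$. For each group, hub $i$ has $m$ further children, called *probes*, that inherit exactly this group.

Hub $i$ has depth $i$, and its probes have depth $i+1$. The probes are presented first, followed by hubs $d-1,\dots,0$, so every sample precedes its parent. The target is $1$ for hub $0$ and $0$ for every other sample.

The new cells of a sample are used only by that sample and its children. A sample of least depth in a linear relation among the columns of $A$ must therefore have coefficient zero. Hence the columns are independent.

To obtain Albus inputs, place the cells in $g$ layers so that each sample has one cell per layer. This can be done from the root downward. For each cell $j$ in layer $l$, introduce an input coordinate equal to $g-l$ on the samples that use $j$, and to $g-l-1$ on the others. This coordinate separates those two classes in layer $l$ and has no effect in any other layer. The Albus scheme then produces exactly the required incidences.

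*The shares.* Every cell of a hub belongs to $m$ probes and to one or two hubs. We claim that

$$\rho_{\text{hub},j}=\frac{1+O(1/m)}{g}\ \text{ on the cells of that hub},\qquad \rho_{\text{probe},j}\le\frac4{mg}\ \text{ on inherited cells}.\tag{5}$$

For fixed counts this follows at once from Eq. (2). For running counts, the cells of a hub have counts between $(t+1)m$ and $(t+1)(m+2)$ when it is presented in cycle $t$. When a probe is presented in a cycle $t\ge1$, its inherited cells have counts at least $tm$, and it has at least $g/2$ new cells with count $t+1\le2t$. This proves Formula (5), except for the probes in cycle $0$. Those probes all see zero error, so we may replace their shares by the fixed-count shares without changing the trajectory.

*Rescaling.* Assign the scale $s_a=(-R)^{-i}$ to hub $i$, and the scale $s_a=-(-R)^{-i}R^{3i}/g$ to each of its probes. Put $u_t(a)=r_t(a)/s_a$ and $\tilde h_{ab}=h_{ab}s_b/s_a$. The diagonal entries of $\tilde H$ are $1$. By Formula (5), its other nonzero entries are as follows.

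| Row | Entry of the parent, if any | Entry of hub $i+1$, if any | Absolute sum over the other probes |
|---|---|---|---|
| Hub $i$ | $-1+O(1/m)$ | $O(R^{-2})$ | $O(R^{-3})$ |
| Probe of hub $i$ | $-1+O(1/m)$ | $O(R^{-1})$ | $O(R^{-3})$ |

For the last column, note that a hub cell receives a total share $O(1/g)$ from all probes. Hub $i$ has $g$ such cells, and the probes that meet it have scale ratio at most $R^{3i}/g\le R^{-3}$ in absolute value. A probe of hub $i$ has $R^{3i}$ such cells, and the probes that meet it have the same scale as it has.

Let $P_{ab}=1$ if $b$ is the parent of $a$, and $P_{ab}=0$ otherwise. In the maximum row sum norm, $\tilde H=I-P+O(1/R)$. Since $P$ is strictly upper triangular, $\tilde H_L=O(1/R)$.

Now run the algorithm with the prescribed rates $\beta_t=b_t$. We show that every cycle fails, so that rule (3) generates exactly these rates. Equation (4) becomes

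$$u_{t+1}=u_t-b_t\big(I-P+O(1/R)\big)u_t.$$

The vector $P^iu_0$ is the indicator of depth $i$. Without the error term, a sample $a$ of depth $i$ would therefore have $u_t(a)=\pi_{t,i}$. For large $R$, each step matrix has norm at most $1+3b_t$, and $\sum_t b_t<\infty$. Thus, uniformly in $t$ and $a$,

$$u_t(a)=\pi_{t,i}+O(1/R),\qquad u_{t+1}(a)^2-u_t(a)^2=\pi_{t+1,i}^2-\pi_{t,i}^2+O(b_t/R).\tag{6}$$

Counting the probes gives

$$\sum_{a\text{ of depth }i}s_a^2=R^i\big(1+O(1/R)\big),\qquad0\le i\le d.\tag{7}$$

*The first $d$ cycles.* We claim that, at the start of cycle $t$, the new cells of all samples of depth at least $t$ have weight zero. This holds for $t=0$. Suppose that it holds for $t$. The cells of a sample of depth greater than $t$ are used only by samples of depth greater than $t$ and by its parent, which is presented later. Taking these samples in order, each sees zero error in cycle $t$. The claim follows for $t+1$.

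Consequently $r_t$ vanishes at depths greater than $t$. Equations (6) and (7) give

$$\|r_t\|^2=R^t\big(\pi_{t,t}^2+O(1/R)\big)\qquad(0\le t\le d),$$

where $\pi_{t,t}=b_0\cdots b_{t-1}>0$. For large $R$, each of the first $d$ cycles multiplies the MSE by at least $\Gamma$.

*The later cycles.* For $t\ge d$, Lemma 2 gives

$$\pi_{t+1,d}-\pi_{t,d}=b_t(\pi_{t,d-1}-\pi_{t,d})\ge b_t\pi_{t,d}>0.$$

Hence $\pi_{t+1,d}^2-\pi_{t,d}^2\ge2b_t\pi_{d,d}^2$. Depths less than $d$ change $\|r_t\|^2$ by only $O(R^{d-1}b_t)$. By Eqs. (6) and (7), for large $R$ and all $t\ge d$,

$$\|r_{t+1}\|^2-\|r_t\|^2\ge R^db_t\big(2\pi_{d,d}^2-O(1/R)\big)\ge R^d\pi_{d,d}^2\,b_t>0.\tag{8}$$

This completes the proof. ∎

### 2.2 A lower bound for learning with noise

For a summable schedule, let $\tau(u)=\sum_{k:\,b_k\le u}b_k$. Call the schedule *regular* if it is summable and there is a constant $B$ with $\tau(2u)\le B\tau(u)$ for all $u>0$. Define

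$$\tau_n=\tau(1/n),\qquad\Lambda_n=2\ln\frac1{\tau_n}-3\ln\ln\frac1{\tau_n}.\tag{9}$$

Geometric schedules are regular and have $\Lambda_n=2\ln n-3\ln\ln n+O(1)$.

**Theorem 3** Suppose that $\sigma>0$, the schedule is regular, and the overlap is at most $\Delta$. There are $C$ and $n_0$, depending only on $\Delta$ and the schedule, with the following property. For $n\ge n_0$, all targets, all initial weights, and every credit assignment,

$$\Pr\Big(\inf_{t\ge1}\mathrm{MSE}_t<\frac{\sigma^2}{n}(\Lambda_n-s)\Big)\le Ce^{-s/2}\qquad(s\ge0).$$

In particular, $\mathrm E\inf_{t\ge1}\mathrm{MSE}_t\ge\sigma^2(\Lambda_n-C)/n$.

The proof compares the expected progress of a cycle with its probability of failing. Each entry of the schedule is used up by one failure, so this comparison bounds the progress of the whole run.

By scaling, take $\sigma=1$. From now on $n$ is large, and $c,C$ denote positive constants with the dependence allowed in the theorem. Their values may change from line to line. Summability gives $\Lambda_n\to\infty$. We also have

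$$\Lambda_n\le C\ln n,\qquad c\le\tau_n\Lambda_n^{3/2}e^{\Lambda_n/2}\le C,\qquad\sum_kb_ke^{-cnb_k}\le C\tau_n.\tag{10}$$

The first bound follows by iterating the doubling condition, and the second from Eq. (9). The third holds for every fixed $c>0$, because the sum is at most $\tau_n\big(1+\sum_{j\ge0}B^{j+1}e^{-c2^j}\big)$.

Let $\Psi$ be the upper tail of a standard normal variable $Z$. For $w\ge0$, we use

$$\frac{c\,e^{-w^2/2}}{1+w}\le\Psi(w)\le\frac{C\,e^{-w^2/2}}{1+w},\qquad \mathrm E(Z-w)^+\le e^{-w^2/2}.\tag{11}$$

Put $x_t=\|r_t\|^2$, and let $p_t$ be the probability that cycle $t$ fails, given the past. When discussing one cycle, we condition on the past, drop the index $t$, and mark the next values by primes.

Set $\zeta=r+\eta$ and $v=M^{\mathrm T}r$. Choose a unit vector $\hat v$ with $v=\|v\|\hat v$, and let $Z=\hat v^{\mathrm T}\eta$. Equation (4) gives

$$x'-x=-2v^{\mathrm T}r-2\|v\|Z+\|M\zeta\|^2.\tag{12}$$

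The cycle fails whenever $Z\le-\sqrt x$, so

$$p\ge\Psi(\sqrt x).\tag{13}$$

Between failures $x_t$ decreases. By Formula (13), there are almost surely infinitely many failures. Exactly one occurs at each index $k$ of the schedule, so every function $\phi\ge0$ satisfies

$$\mathrm E\sum_t\phi(\beta_t)\,p_t=\sum_k\phi(b_k).\tag{14}$$

Call a rate *small* if it is at most $n^{-1/3}$, and *large* otherwise. The next two lemmas treat these cases.

**Lemma 3** If $\beta$ is small and $1\le\ell\le\Lambda_n$, then

$$\mathrm E\big(\min(x,\ell)-x'\big)^+\le C\ell^{3/2}e^{\ell/2}\,\beta e^{-cn\beta}\,p.$$

**Proof** Put $a=2\Delta\beta$, so that $\|v\|\le a\sqrt x$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $M\hat v$, and put $y=\|\Pi M\zeta\|^2/(2a)$. Since $\Pi M\hat v=0$, the variables $y$ and $Z$ are independent.

The matrix $\Pi M$ differs from $M$ by a matrix of rank at most one. By Lemma 1, at least $n/(2\Delta)-1$ of its singular values are at least $\beta/(6\Delta)$. For all $\theta\ge0$ and real $\nu$, we have $\mathrm E\,e^{-\theta(Z+\nu)^2}\le(1+2\theta)^{-1/2}$. Applying this in each singular direction gives

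$$\mathrm E\,e^{-y/4}\le e^{-cn\beta}.\tag{15}$$

Let $z=\sqrt{\max(x,\ell+1)}$. By Eq. (12),

$$x-x'\le2a\big[z(z+Z)^+-y\big].\tag{16}$$

First suppose that $x\le\ell+1$, and put $w=z-y/z\le z$. By Formula (16), $(x-x')^+\le2az(w+Z)^+$, and the cycle fails when $Z\le-w$. Thus $\mathrm E\,\Psi(w)\le p$. For each fixed $w\le z$,

$$\mathrm E(w+Z)^+\le Cz^2e^{(z^2+zw)/4}\,\Psi(w).$$

For $0\le w\le z$, this follows from Formula (11), because the left side is at most $2z$ and $w^2/2\le(z^2+zw)/4$. For $w<0$, the left side is at most $e^{-w^2/2}\le e^{(z^2+zw)/4}$, and $\Psi(w)\ge1/2$.

Since $(z^2+zw)/4=z^2/2-y/4$, we obtain

$$\mathrm E(x-x')^+\le Caz^3e^{z^2/2}\,\mathrm E\big[e^{-y/4}\,\Psi(z-y/z)\big].$$

In the last expectation, one factor decreases with $y$ and the other increases. By Chebyshev's association inequality, it is at most $p\,\mathrm E e^{-y/4}$. Formula (15) and $z^2=\ell+1$ finish this case.

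Now suppose that $x>\ell+1$. Then $z^2=x$ and $x-\ell\ge x/(\ell+1)\ge6az^2$ for large $n$. Formula (16) gives $(\ell-x')^+\le2az(Z-2z-y/z)^+$. By Formulas (11) and (13),

$$\mathrm E(\ell-x')^+\le2az\,e^{-2z^2}\,\mathrm E e^{-2y}\le Ca\,p\,\mathrm E e^{-y/4}.$$

Formula (15) again gives the result. ∎

**Lemma 4** If $\beta$ is large and $1\le\ell\le\Lambda_n$, then $\Pr(x'\le\ell)\le e^{-cn}\Pr(x'\le4\ell)$.

**Proof** In a basis of left singular vectors of $M$, the coordinates of $r'$ are independent Gaussian variables. By Lemma 1, we can select $m\ge n/(2\Delta)$ of them with standard deviations at least $\delta=n^{-1/3}/(6\Delta)$.

The absolute value of an $N(\nu,s^2)$ variable has density proportional to $e^{-u^2/(2s^2)}\cosh(\nu u/s^2)$ on $u\geq 0$. If $s\ge\delta$, its density at $2u$ is at least $e^{-3u^2/(2\delta^2)}$ times its density at $u$.

Condition on the unselected coordinates, and double the absolute values of the selected ones. This maps $\{x'\le\ell\}$ into $\{x'\le4\ell\}$ and has Jacobian $2^m$. Therefore

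$$\Pr(x'\le4\ell)\ge2^me^{-3\ell/(2\delta^2)}\Pr(x'\le\ell).$$

The lemma follows because $\ell/\delta^2=O(n^{2/3}\ln n)$. ∎

**Proof of Theorem 3** It suffices to treat $1\le s\le\Lambda_n$. Put $\ell=\Lambda_n-s+1$. The cycles with large rate form an initial segment of the run, which includes cycle $0$.

Let $N$ count the large-rate cycles that end with $x_{t+1}\le4\ell$. With at most one exception, each is followed by a large-rate cycle that starts at a level of at most $4\ell$. That cycle fails with probability at least $\Psi(2\sqrt\ell)$. The schedule has at most $n^{1/3}\sum_k b_k$ large entries, so Eq. (14) gives

$$\mathrm EN\le1+\frac{Cn^{1/3}}{\Psi(2\sqrt\ell)}\le n^C.$$

Let $\mathcal B$ be the event that some large-rate cycle ends with $x_{t+1}\le\ell$. Summing Lemma 4 over the large-rate cycles yields $\Pr(\mathcal B)\le e^{-cn}n^C\le e^{-s/2}$.

Let $U$ be the sum of $(\min(x_t,\ell)-x_{t+1})^+$ over the small-rate cycles. Lemma 3, Eq. (14), and Formula (10) give

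$$\mathrm EU\le C\ell^{3/2}e^{\ell/2}\sum_kb_ke^{-cnb_k}\le Ce^{(\ell-\Lambda_n)/2}\le Ce^{-s/2}.$$

Outside $\mathcal B$, the sequence $\min(x_t,\ell)$, $t\ge1$, starts at $\ell$, and its downward steps total at most $U$. Hence

$$\Pr\Big(\inf_{t\ge1}x_t<\ell-1\Big)\le\Pr(\mathcal B)+\Pr(U>1)\le Ce^{-s/2}.$$

Integration over $s$ gives the bound on the expectation. ∎

### 2.3 A matching upper bound for learning with noise

**Theorem 4** In addition to the assumptions of Theorem 3, suppose that there are $\lambda>0$ and $0<\mu\le1$ such that the interference matrix of every cycle satisfies

$$r^{\mathrm T}Hr\ge\lambda\|r\|^2,\qquad r^{\mathrm T}Hr\ge\mu\|r\|\,\|H^{\mathrm T}r\|\qquad(r\in\mathbb R^n).\tag{17}$$

Then, for $n\ge n_0$, the MSE converges almost surely, and

$$\Pr\Big(\mathrm{MSE}_\infty>\frac{\sigma^2}{n}(\mu^{-2}\Lambda_n+s)\Big)\le Ce^{-cs}\qquad(s\ge0).$$

In particular, $\mathrm E\,\mathrm{MSE}_\infty\le\sigma^2(\mu^{-2}\Lambda_n+C)/n$. The constants $c$, $C$, and $n_0$ depend only on $\Delta$, $\lambda$, $\mu$, and the schedule.

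For $H=I$ we may take $\lambda=\mu=1$, and Theorems 3 and 4 then match. In general, the best $\mu$ is the cosine of the operator angle of $H^{\mathrm T}$ in the sense of Gustafson [12]. We keep $\sigma=1$ and begin with two estimates for a single cycle.

**Lemma 5** Suppose that Formula (17) holds and that $\beta\le1/n$.

a) We have $x'\le x-\lambda\beta x+\beta V$, where $V=C(Z^2+\|\eta\|^2/n)$.

b) If $x\ge\Lambda_n$, then $p\le Cx^{-1/2}e^{-\gamma x}$, where $\gamma=\mu^2/2-C/n$.

**Proof** Lemma 1 gives

$$\|v\|\le2\Delta\beta\sqrt x,\qquad\|v-\beta H^{\mathrm T}r\|\le2\Delta^2\beta^2\sqrt x,\qquad\|M\zeta\|^2\le8\Delta^2\beta^2(x+\|\eta\|^2).\tag{18}$$

Substituting into Eq. (12), we find

$$x'-x\le-2\lambda\beta x+12\Delta^2\beta^2x+4\Delta\beta\sqrt x\,|Z|+8\Delta^2\beta^2\|\eta\|^2.$$

Part a) follows from $12\Delta^2\beta\le\lambda/2$ and $4\Delta\sqrt x\,|Z|\le\lambda x/2+8\Delta^2Z^2/\lambda$.

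For part b), Formula (17) implies $\|H^{\mathrm T}r\|\ge\lambda\sqrt x$. Together with Formula (18), it gives

$$\|v\|\ge\tfrac12\lambda\beta\sqrt x,\qquad v^{\mathrm T}r\ge\mu\sqrt x\,\|v\|-4\Delta^2\beta^2x.$$

Since $\mathrm Ee^{\|\eta\|^2/4}=2^{n/2}$, the event $\|\eta\|^2>4(n+x)$ has probability at most $e^{-x}$. Outside this event, Eq. (12) shows that a failure requires $\|v\|(\mu\sqrt x+Z)\le C\beta^2(n+x)$. It therefore requires

$$-Z\ge(\mu-C/n)\sqrt x-C/\sqrt x.$$

Part b) now follows from Formula (11). ∎

**Proof of Theorem 4** Let $t_0$ be the first cycle with $\beta_t\le1/n$. It is almost surely finite. Put $\ell=\mu^{-2}\Lambda_n+s/2$, and let $T$ be the first $t\ge t_0$ with $x_t\le\ell$.

We first bound the probability that this level is never reached. Define the nonincreasing function $J(x)=\min\{2,e^{-\gamma(x-\ell)}\}$. For $t_0\le t<T$, we have $x>\ell\ge\Lambda_n$ and $\gamma\lambda\beta\Lambda_n\le\ln2$. Lemma 5 a) then gives $J(x')\ge J(x)e^{\gamma\beta(\lambda\Lambda_n-V)}$. Since $\mathrm EV\le C$,

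$$\mathrm EJ(x')-J(x)\ge c\beta\Lambda_nJ(x).$$

Lemma 5 b) gives $p\le C\Lambda_n^{-1/2}e^{-\gamma\ell}J(x)$. Consequently

$$\beta p\le C\Lambda_n^{-3/2}e^{-\gamma\ell}\big(\mathrm EJ(x')-J(x)\big).\tag{19}$$

Sum Formula (19) over $t_0\le t<T$ and take expectations. The right side telescopes, and $0\le J\le2$. The left side becomes the expected sum of the rates of the failed cycles in this range. That sum equals $\tau_n$ when $T=\infty$. By Formula (10),

$$\Pr(T=\infty)\le\frac{C\Lambda_n^{-3/2}e^{-\gamma\ell}}{\tau_n}\le Ce^{\Lambda_n/2-\gamma\ell}\le Ce^{-cs}.\tag{20}$$

It remains to control the error after time $T$. For $\beta\le1/n$, the Cauchy–Schwarz inequality gives $\mathrm Ee^{\beta V}\le e^{C\beta}$. By Lemma 5 a), there is a constant $x_*$ such that

$$\mathrm Ee^{x'}\le e^{x}e^{-\lambda\beta(x-x_*)}.$$

Thus $\mathrm Ee^{x'}-e^x\le0$ when $x\ge x_*$. When $x<x_*$, the difference is at most $C\beta$, and $p\ge\Psi(\sqrt{x_*})$. In both cases it is at most $C_1\beta p$ for a constant $C_1$.

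The unused part of the schedule, $\theta_t=\sum_{k\ge K_t}b_k$, has expected decrement $\beta_tp_t$. Hence, given the past at time $t_0$, the process $e^{x_t}+C_1\theta_t$ for $t\ge t_0$ is a nonnegative supermartingale. Since $\theta_t\to0$, the sequence $x_t$ converges almost surely. The maximal inequality, applied from time $T$, gives

$$\Pr(T<\infty,\ x_\infty>\ell+s/2)\le(e^\ell+C_1\tau_n)\,e^{-\ell-s/2}\le Ce^{-s/2}.$$

Adding Formula (20) proves the tail bound, and integration over $s$ proves the bound on the expectation. ∎

## 3 Examples

**Example 1**

Take the rule of Ref. [5], $b_k=0.8^k\,b_0$. If the samples activate disjoint sets of cells, then $H=I$ for both CMAC and CA-CMAC. Theorems 3 and 4 give

$$\mathrm E\,\mathrm{MSE}_\infty=\frac{\sigma^2}{n}\big(2\ln n-3\ln\ln n+O(1)\big).\tag{21}$$

By Theorem 3, no memory of bounded overlap and no credit assignment improves either term. Replacing $0.8$ by another fixed factor in $(0,1)$, or changing the fixed initial rate, affects only the $O(1)$ term.

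In this example $x_t$ is almost surely bounded, so Formulas (13) and (14) imply $\sum_t\beta_t<\infty$ almost surely. The rule therefore does not meet the hypothesis of the noisy convergence theorem of Ref. [5], and the conclusion of that theorem is false for it.

For conventional CMAC with bounded overlap, $H=A^{\mathrm T}A/g$ is symmetric. Suppose that its condition number is at most a constant $\kappa$. Its diagonal entries are $1$, so we may take $\lambda=1/\kappa$. The Kantorovich inequality [10],

$$(r^{\mathrm T}Hr)^2\ge\frac{4\kappa}{(1+\kappa)^2}\|r\|^2\|Hr\|^2,$$

supplies $\mu$. Conventional CMAC is thus within a factor $(1+\kappa)^2/(4\kappa)+o(1)$ of the best expected precision that any credit assignment can reach.

**Example 2**

A more slowly decreasing schedule does improve the precision. The three schedules below are regular. The last column gives the lower bound of Theorem 3 on $n\,\mathrm E\inf_{t\ge1}\mathrm{MSE}_t/\sigma^2$, up to $O(1)$. Non-overlapping samples attain it in each case.

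| Schedule $b_k$ | Order of $\tau_n$ | Sharp bound |
|---|---|---|
| $b_0q^k$, $0<q<1$ | $n^{-1}$ | $2\ln n-3\ln\ln n$ |
| $b_0(k+1)^{-\alpha}$, $\alpha>1$ | $n^{-(1-1/\alpha)}$ | $2(1-1/\alpha)\ln n-3\ln\ln n$ |
| $b_0/\big((k+1)\ln^2(k+e)\big)$ | $1/\ln n$ | $2\ln\ln n-3\ln\ln\ln n$ |

**Example 3**

Positive definiteness of $D$ cannot replace Formula (17), even if the condition number is bounded. Fix a regular schedule, and take disjoint copies of the training set of Theorem 2. Then $\mathrm{MSE}_0$ is a positive constant that does not depend on the number of copies. By Theorem 4, conventional CMAC has $\mathrm E\,\mathrm{MSE}_\infty=O(\sigma^2\ln n/n)$. In contrast, there is $\sigma_0>0$, independent of the number of copies, such that CA-CMAC with fixed counts satisfies

$$\Pr(\mathrm{MSE}_t\ge\mathrm{MSE}_0\text{ for all }t)\ge0.9\qquad(0<\sigma\le\sigma_0).\tag{22}$$

To prove this, use the norm $|r|=\|r\|/\sqrt n$, in which all the following constants are independent of the number of copies. The noiseless residuals $\bar r_t$ converge to a vector $\bar r$, because their step matrices are $I+O(b_t)$. Dividing Formula (8) by $b_t$ and letting $t\to\infty$ gives $\bar r^{\mathrm T}H\bar r<0$. Also $|\bar r|>|r_0|$.

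By Lemma 1, there is $\delta>0$ such that every $r$ in the ball $|r-\bar r|\le2\delta$ satisfies $|r|>|r_0|$ and, for all sufficiently small rates, $r^{\mathrm T}Mr\le0$. At such states and rates, Eq. (12) gives $p\ge1/2$. For $\sigma\le1$, it follows that $\mathrm E|r'-r|\le C\beta p$.

Choose $t_1$ so large that $b_{t_1}$ is sufficiently small in this sense, $|\bar r_{t_1}-\bar r|\le\delta/2$, and $C\sum_{k\ge t_1}b_k\le0.05\,\delta$. The noiseless MSE rises strictly, and $\mathrm E|\eta_t|\le\sigma$. For small $\sigma$, with probability at least $0.95$, the first $t_1$ cycles therefore all fail and $|r_{t_1}-\bar r|\le\delta$.

From such a state, the expected distance traveled until the residual leaves the ball is at most $C\sum_{k\ge t_1}b_k\le0.05\,\delta$. By Markov's inequality, it leaves with probability at most $0.05$. This proves Formula (22).

## 4 Conclusions

The convergence theorems of Ref. [5] do not extend to the error-triggered rule used in its experiments. With Gaussian noise and bounded overlap, the best expected precision of that rule, over all memories and credit assignments, is $\sigma^2(2\ln n-3\ln\ln n+O(1))/n$. For any regular schedule, the corresponding limit is set by the sum of the scheduled rates that are at most $1/n$.

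Without noise, credit assignment introduces a condition that conventional CMAC does not need. With fixed counts, CA-CMAC converges on all training sets with positive definite $D$ exactly when the schedule has infinite sum.

The noise bounds are asymptotic and make no numerical prediction for the 100-sample experiment of Ref. [5]. The noiseless example uses a large generalization parameter and many inputs. Whether it has a two-input counterpart remains open, as does the exact leading constant for a given overlapping memory.
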